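# Minimax Bounds for Inferring Stochastic Dynamics from Functional Data with Dependent Measurement Errors

Claude

*Autonomous unpublished manuscript*

## Summary

A differentiable random curve $X$ obeys a first order equation with deterministic part $f(t,x)=E\{X'(t)\mid X(t)=x\}$. From $n$ curves, each measured $N$ times with independent errors, Verzelen, Tao & Müller (2012) estimated $f$ with pointwise mean squared error $O(n^{-4/5}+N^{-8/15})$. We improve this bound under weaker assumptions and show that the best rate depends on the serial structure of the errors.

Suppose that the design points are $O(1/N)$ apart, that $X$ has three bounded derivatives and $f(t,\cdot)$ has two, and that $X(t)$ has a bounded density which is bounded away from zero near $x$. The errors are centred given the curve, and their law is unknown and may depend on the curve. For weakly dependent errors satisfying a sixth moment condition, the minimax rate is $n^{-4/5}+N^{-6/7}\log N$, logarithm included. For martingale difference errors with bounded conditional variances, we attain $n^{-4/5}+(nN)^{-1/2}+N^{-12/7}(\log N)^8$, which is optimal for $n\le N^{17/7}(\log N)^{-16}$. For such errors and $N^{17/7+\varepsilon}\le n\le N^A$, with $\varepsilon>0$ and $A$ fixed, the minimax rate is $N^{-12/7}(\log N)^{-16/7}$. The lower bounds are for equispaced designs. The results extend to curves of smoothness $\beta+1$ and functions $f(t,\cdot)$ of smoothness $\beta$, for every $\beta>0$.

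*Some key words:* Bias correction, Dependent errors, Empirical dynamics, Functional data analysis, Minimax rate

## 1. Introduction

When a system is observed repeatedly over time, as in a growth study, the relation between its current level and its rate of change can be learned from the sample of trajectories. Müller & Yao (2010) developed this idea for Gaussian processes, where the relation is linear. Verzelen et al. (2012) treated nonlinear dynamics by smoothing each curve and regressing the estimated derivatives on the estimated levels. Their Theorem 1 bounds the pointwise mean squared error by $O(n^{-4/5}+N^{-8/15})$, for $n$ curves with $N$ measurements each and independent, identically distributed errors with eight moments. This guarantees the usual regression rate $n^{-4/5}$ only when $N$ is at least of order $n^{3/2}$. We know of no published improvement of this bound for their model.

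Minimax theory exists for neighbouring problems. Cai & Yuan (2011) found the transition between sparse and dense sampling for the mean function. Schötz (2026), Schötz & Siebel (2024) and Henneuse (2025) studied the recovery of a deterministic autonomous equation from noisy solutions, and Yi et al. (2026) that of a time-dependent velocity field from positions observed without noise. In these models the position determines the velocity. Here it determines only the conditional mean of the velocity, and both are latent.

Our problem is thus one of errors in variables. Deconvolution methods require a known error law (Fan & Truong, 1993), or one that can be learned from replicates (Delaigle et al., 2008). For panel data with shrinking noise, Jochmans & Weidner (2018) and Okui & Yanagi (2018) derived and corrected the leading bias in estimating the distribution of a latent effect. Curves add a further difficulty: each presmoothed level has its own smoothing bias, and reducing it increases the noise.

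We give two estimators, neither of which uses or estimates the error law. Under the smoothness conditions stated in the Summary, the first attains $n^{-4/5}+N^{-6/7}\log N$ for weakly dependent errors satisfying a sixth moment condition. We prove that this rate is optimal when the error law may depend on the curve. The second estimator is for martingale difference errors with bounded conditional variances, which include those of Verzelen et al. (2012). It attains $n^{-4/5}+(nN)^{-1/2}+N^{-12/7}$ up to a logarithmic factor in the last term, so $N\ge n^{3/5}$ suffices for the usual rate. When $n$ grows at most polynomially in $N$, our upper and lower bounds for this class agree up to constants, except in a window around $n=N^{17/7}$, where they differ by a power of $\log N$.

Several ingredients come from earlier work. Taylor expansion about a pilot estimator, with powers estimated by products over disjoint subsamples, is an established way of estimating smooth functionals; see Koltchinskii & Li (2023) and Chang & Kuchibhotla (2026). Combining a fine resolution in one factor with coarse resolutions in the others goes back to Kerkyacharian & Picard (1996) and Robins et al. (2008). Shirota (2026) uses such truncations for latent covariances of binary functional data, and also uses a common random sign to construct indistinguishable models. Our pilot is a truncated mean of the kind studied by Bubeck et al. (2013), and one lower bound uses an oscillating perturbation, as in deconvolution (Carroll & Hall, 1988).

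The data are as follows. The trajectories $X_1,\dots,X_n$ are copies of a process $X$ on $[0,1]$, and we observe
$$Y_{ij}=X_i(t_{ij})+\epsilon_{ij}\qquad(i=1,\dots,n;\ j=1,\dots,N_i)\tag{1}$$
at deterministic times $t_{i1}<\dots<t_{iN_i}$, whose gaps are $O(1/N)$. Different subjects, each with its errors, are independent.

## 2. Data-driven differential equation

Following Verzelen et al. (2012), write
$$X'(t)=f\{t,X(t)\}+Z(t),\qquad E\{Z(t)\mid X(t)\}=0.\tag{2}$$
We fix $t\in(0,1]$ and $x\in\mathbb R$ and estimate $f(t,x)$. Throughout, $\beta>0$ is the smoothness of $f(t,\cdot)$, $M$ is the constant in the assumptions of Section 4·1, and
$$\alpha=\beta+1,\qquad \ell=\lceil\beta\rceil,\qquad L=\log N .$$
The trajectories have smoothness $\alpha$. The case treated by Verzelen et al. (2012) is $\beta=2$.

Let $K$ be the square of the Fourier transform of a smooth, even, nonnegative, nonzero function supported in $[-1/2,1/2]$. Put $\Phi_q(u)=u^qK(u)$ and, for a bandwidth $b\le1$, put $\xi_i=\{X_i(t)-x\}/b$. If the trajectories were known, a local polynomial fit would use averages of $\Phi_q(\xi_i)$ and $X_i'(t)\Phi_q(\xi_i)$.

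We replace these quantities by statistics $T_i(\Phi_q)$ and $S_i(\Phi_q)$ computed from subject $i$, and set
$$\hat\Sigma_{qr}=\frac1{nb}\sum_{i=1}^nT_i(\Phi_{q+r}),\qquad \hat z_q=\frac1{nb}\sum_{i=1}^nS_i(\Phi_q)\qquad(q,r=0,\dots,\ell-1).\tag{3}$$
The estimator $\hat f(t,x)$ is the first coordinate of $\hat\Sigma^{-1}\hat z$, clipped to $[-M,M]$, and is zero if $\hat\Sigma$ is singular.

Averaging over subjects reduces the variances of $T_i$ and $S_i$ but leaves their biases unchanged. We therefore construct them to be nearly unbiased given the curve.

## 3. Estimating the deterministic component

### 3·1. *Smoothing the trajectories*

We consider one subject, drop the index $i$, and write $\Phi$ for any of $\Phi_0,\dots,\Phi_{2\ell-2}$. A set $\mathcal S$ of design points has spacing $d$ if it meets every interval $(u,u+d]\subset[0,1]$.

Let $I\subset(t-2h,t]\cap[0,1]$ be a half-open interval of length $h\ge(2\ell+2)d$. Cut $I$ into $2\ell+2$ equal parts, and choose $\lfloor h/\{(2\ell+2)d\}\rfloor$ points of $\mathcal S$ from each even-numbered part. Arrange these points in disjoint groups, each with one point from each of these $\ell+1$ parts. Interpolate the data of each group by a polynomial of degree at most $\ell$.

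Averaging the values of these polynomials at $t$ gives the level smoother $\sum_jw_jY_j$. Averaging their derivatives at $t$ gives the derivative smoother $\sum_jw_j'Y_j$. Unless stated otherwise, bandwidth $h$ means $I=(t-h,t]$.

### 3·2. *Weakly dependent errors*

Put
$$h_0=N^{-1/(2\alpha+1)},\quad h_k=2^{-k}h_0\ \ (k\in\mathbb Z),\quad a=h_0^\alpha,\quad b_*=(a^2L)^{1/(\alpha+1)},\tag{4}$$
and let $m$ be the least integer with $h_m\le b_*$. For $|k|\le m$, let $\hat\theta_k$ and $\hat\eta_k$ be the level and derivative smoothers with bandwidth $h_k$, where $\mathcal S$ is the whole design. With $\hat\xi_k=(\hat\theta_k-x)/b$, define
$$T=\Phi(\hat\xi_0)+\sum_{k=1}^m(\hat\xi_k-\hat\xi_{k-1})\Phi'(\hat\xi_{-k}),\qquad S=\hat\eta_0T+\sum_{k=1}^m(\hat\eta_k-\hat\eta_{k-1})\Phi(\hat\xi_{-k}).\tag{5}$$

Each correction multiplies a noisy increment at scale $h_k$ by a stable factor at the reflected scale $h_{-k}$. The errors in the two factors may be strongly correlated, but the product of their standard deviations stays small.

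### 3·3. *Martingale difference errors*

Here we use instead
$$h_0=(L/N)^{1/(2\alpha+1)},\qquad h_k=2^{-k}h_0,\qquad a=h_0^\alpha.\tag{6}$$
Given a second bandwidth $h\in[N^{-1/2},b]$, let $J$ be the least integer $k\ge0$ with $h_k\le h$.

*Step 1: A pilot estimate.* Clip the observations to $[-1/a,1/a]$ and apply the level smoother on $(t-2h_0,t-h_0]$. Call the result $\tilde X$ and put $\tilde\xi=(\tilde X-x)/b$. The remaining steps use unclipped observations.

*Step 2: Correcting the level.* For $1\le p\le l\le J$ and $1\le k\le J$, let $\hat\theta_k^{l,p}$ be the level smoother with bandwidth $h_k$ based on the indices $j\equiv2p-1\pmod{2l}$. Put $\hat\theta_0^{l,p}=\tilde X$ and $D_k^{l,p}=\hat\theta_k^{l,p}-\hat\theta_{k-1}^{l,p}$. For $0\le r\le J$, define
$$T^{[r]}=\Phi(\tilde\xi)+\sum_{l=1}^r\frac{\Phi^{(l)}(\tilde\xi)}{l!\,b^l}\sum_{\substack{k_1,\dots,k_l\ge1\\k_1+\dots+k_l\le r}}\ \prod_{p=1}^lD_{k_p}^{l,p}.\tag{7}$$

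*Step 3: Including the derivative.* Let $\hat\eta_k$ be the derivative smoother with bandwidth $h_k$ based on the even indices. Put $D_0'=\hat\eta_0$ and $D_k'=\hat\eta_k-\hat\eta_{k-1}$ for $k\ge1$. Finally,
$$T=T^{[J]},\qquad S=\sum_{k=0}^JD_k'\,T^{[J-k]}.\tag{8}$$

No measurement occurs twice in any product, and all those used in the corrections are later than those used in the pilot. Given the pilot, martingale difference errors therefore create no bias.

## 4. Asymptotic properties

### 4·1. *Assumptions*

For $\nu>0$, let $H(\nu,M)$ be the class of functions whose derivatives of orders $0,\dots,\lceil\nu\rceil-1$ are bounded by $M$, the last being Hölder continuous with exponent $\nu-\lceil\nu\rceil+1$ and constant $M$. We assume the following, with $M\ge1$.

**C.1** The design of each subject has spacing $M/N$.

**C.2** Almost surely, $X\in H(\beta+1,M)$ on $[0,1]$.

**C.3** A version of $f(t,\cdot)$ lies in $H(\beta,M)$ on $\mathbb R$. The variable $X(t)$ has a density $g(t,\cdot)\le M$, which is at least $1/M$ on $[x-1/M,x+1/M]$.

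The errors satisfy one of two conditions.

**C.4** (Weak dependence.) We have $E(\epsilon_{ij}\mid X_i)=0$ and, for all real $w_j$,
$$E\Big\{\Big(\sum_jw_j\epsilon_{ij}\Big)^6\ \Big|\ X_i\Big\}\le M\Big(\sum_jw_j^2\Big)^3 .$$

**C.5** (Martingale differences.) Given $X_i,\epsilon_{i1},\dots,\epsilon_{i,j-1}$, the error $\epsilon_{ij}$ has mean zero and variance at most $M$.

Centred, independent, identically distributed errors with six moments that are independent of the curve satisfy C.5, and also C.4 by Rosenthal's inequality, for suitable $M$. By Minkowski's inequality, C.4 extends to moving averages of such errors with absolutely summable coefficients, including stationary autoregressions.

Hence the assumptions of Theorem 1 of Verzelen et al. (2012), with dense spacing understood as C.1, imply all of C.1–C.5 for $\beta=2$. Unlike that theorem, ours need no smoothness of $g$.

### 4·2. *Results*

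The positive constants $c$, $C$ and $N_0$ depend only on $\beta,M,t,x,K$, and on $\varepsilon$ and $A$ where these appear.

For the design $t_{ij}=j/N$ $(j=1,\dots,N)$, let $\mathcal R_{\rm w}$ be the infimum over all estimators of the supremum of $E\{\hat f(t,x)-f(t,x)\}^2$ over the models satisfying C.2–C.4. Define $\mathcal R_{\rm m}$ likewise, with C.5 in place of C.4. Statements about these risks assume $M\ge M_0$, where $M_0$ depends only on $\beta$ and $x$.

**Theorem 1.** *Let $n\ge1$ and $N\ge N_0$, and put*
$$r_{n,N}=n^{-2\beta/(2\beta+1)}+\big\{N^{-2\alpha/(2\alpha+1)}\log N\big\}^{2\beta/(\beta+2)}.$$

*(a) Under C.1–C.4, the estimator given by (3) and (5), with $b=\max\{b_*,n^{-1/(2\beta+1)}\}$, satisfies*
$$E\{\hat f(t,x)-f(t,x)\}^2\le Cr_{n,N}.$$

*(b) Conversely, $\mathcal R_{\rm w}\ge c\,r_{n,N}$.*

The second term of $r_{n,N}$ is a limit of identification. We construct two models that give exactly the same law to the data, while the squared difference of their values of $f(t,x)$ is of this order. The logarithm counts the pairs of scales $(h_k,h_{-k})$ at which correlation in the errors can imitate correlation in the curves.

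Martingale difference errors cannot do this, and faster rates become possible. Put $\gamma=(2\alpha^2-1)/(2\alpha+1)$.

**Theorem 2.** *Let $n\ge1$ and $N\ge N_0$.*

*(a) Under C.1–C.3 and C.5, the estimator given by (3) and (8), with*
$$b=h=\max\{n^{-1/(2\beta+1)},\ (nN)^{-1/(2\beta+4)},\ N^{-\alpha/(2\alpha+1)}L^2\},$$
*satisfies*
$$E\{\hat f(t,x)-f(t,x)\}^2\le C\big\{n^{-2\beta/(2\beta+1)}+(nN)^{-\beta/(\beta+2)}+N^{-2\alpha\beta/(2\alpha+1)}L^{4\beta}\big\}.$$

*(b) Under the same assumptions, if $n\ge N^{\gamma+\varepsilon}$ for a fixed $\varepsilon>0$, then with the bandwidths given in the proof,*
$$E\{\hat f(t,x)-f(t,x)\}^2\le C\,(N^\alpha L^{\alpha+1})^{-2\beta/(2\alpha+1)}.$$

*(c) If $\lambda=\log(en)\le N$, then*
$$\mathcal R_{\rm m}\ge c\big\{n^{-2\beta/(2\beta+1)}+(nN)^{-\beta/(\beta+2)}+(N^\alpha\lambda^{\alpha+1})^{-2\beta/(2\alpha+1)}\big\}.$$
*This holds even if $g(t,\cdot)\in H(\beta,M)$ and the errors are known to be independent standard normal variables, independent of the curves.*

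Parts (a) and (c) match for $n\le N^\gamma L^{-4(\beta+2)}$. Parts (b) and (c) match for $N^{\gamma+\varepsilon}\le n\le N^A$, for any fixed $A$. In these ranges, unknown martingale difference errors permit the same rate as known normal errors.

**Corollary 1.** *Let $\beta=2$ and $N\ge N_0$, and fix $\varepsilon>0$ and $A<\infty$. Then*
$$\mathcal R_{\rm w}\asymp n^{-4/5}+N^{-6/7}\log N\qquad(n\ge1),$$
$$\mathcal R_{\rm m}\asymp\begin{cases}n^{-4/5},&n\le N^{5/3},\\ (nN)^{-1/2},&N^{5/3}\le n\le N^{17/7}(\log N)^{-16},\\ N^{-12/7}(\log N)^{-16/7},&N^{17/7+\varepsilon}\le n\le N^A.\end{cases}$$
*Between the last two ranges, $c(\log N)^{-16/7}\le N^{12/7}\mathcal R_{\rm m}\le C(\log N)^8$.*

We do not determine the exact order of $\mathcal R_{\rm m}$ in this window, or when $n$ grows faster than every power of $N$. Theorem 1(b) uses errors whose law depends on the curve, so it does not settle the rate for stationary errors independent of the curves. The estimators use $\beta$ and $M$, and we make no claim about their performance for small $N$.

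## Appendix 1

### *Auxiliary results*

Put $\Lambda(u)=(1+|u|)^{-2}$. Each $\Phi$ is the Fourier transform of a smooth function supported in $[-1,1]$, and so is entire. Differentiating under the integral and integrating by parts twice gives the first inequality below; the second is elementary:
$$|\Phi^{(l)}(u)|\le C4^l\Lambda(u)\quad(l\ge0),\qquad \Lambda(u+v)\le\Lambda(u)(1+|v|)^2.\tag{A1}$$

**Lemma 1.** *Under C.2, the smoothers of Section 3·1 satisfy*
$$\Big|\sum w_jX(t_j)-X(t)\Big|\le Ch^\alpha,\qquad\Big|\sum w_j'X(t_j)-X'(t)\Big|\le Ch^\beta,$$
$$\sum|w_j|\le C,\qquad\max|w_j|+\sum w_j^2\le Cd/h,\qquad\sum w_j'^2\le Cd/h^3.$$

*Proof.* The nodes of a group are at least $h/(2\ell+2)$ apart and lie within $2h$ of $t$. At $t$, their Lagrange polynomials are therefore bounded by $C$ and have derivatives bounded by $C/h$. The number of groups is of order $h/d$, which gives the bounds on the weights and also $\sum|w_j'|\le C/h$. The smoothers are exact for the Taylor polynomial of $X$ of degree $\ell$ at $t$, and the remainder is at most $Ch^\alpha$ on $I$. □

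**Lemma 2.** *Assume C.2, C.3 and $b\le1$. Suppose that, for every subject and every $\Phi$,*
$$|E(T\mid X)-\Phi(\xi)|+|E(S\mid X)-X'(t)\Phi(\xi)|\le\rho\Lambda(\xi),\qquad E(T^2+S^2\mid X)\le v\Lambda(\xi).$$
*Then $E\{\hat f(t,x)-f(t,x)\}^2\le C\{b^{2\beta}+\rho^2+v/(nb)\}$.*

*Proof.* Let
$$\Sigma_{qr}=b^{-1}E\Phi_{q+r}(\xi)=\int u^{q+r}K(u)g(t,x+bu)\,du .$$
Since $K\ge0$ and $K(0)>0$, C.3 shows that the eigenvalues of $\Sigma$ exceed a constant $c_1>0$. Put $\vartheta_r=b^r\partial_x^rf(t,x)/r!$ for $0\le r<\ell$. By (2) and Taylor's formula,
$$b^{-1}E\{X'(t)\Phi_q(\xi)\}=\int\Phi_q(u)f(t,x+bu)g(t,x+bu)\,du=(\Sigma\vartheta)_q+O(b^\beta).$$
As $E\Lambda(\xi)\le2Mb$ and the subjects are independent,
$$E\big(|\hat\Sigma-\Sigma|^2+|\hat z-\Sigma\vartheta|^2\big)\le C\{b^{2\beta}+\rho^2+v/(nb)\},$$
where $|\cdot|$ is the Euclidean norm of the entries.

If $|\hat\Sigma-\Sigma|\le c_1/2$, then $|\hat\Sigma^{-1}\hat z-\vartheta|\le C(|\hat z-\Sigma\vartheta|+|\hat\Sigma-\Sigma|)$, and clipping does not increase the error. Otherwise the squared error is at most $4M^2\le C|\hat\Sigma-\Sigma|^2$. □

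**Lemma 3.** *Assume C.5 and let $\mathcal G=\sigma(X,\epsilon_1,\dots,\epsilon_{j_0})$. Let $Q=\sum_Bc_B\prod_{j\in B}\epsilon_j$, where $B$ ranges over sets of indices greater than $j_0$ and the $c_B$ are $\mathcal G$-measurable. Put $\|Q\|_*^2=\sum_Bc_B^2M^{|B|}$. Then*
$$E(Q\mid\mathcal G)=c_\emptyset,\qquad E(Q^2\mid\mathcal G)\le\|Q\|_*^2.$$
*Moreover, $\|\cdot\|_*$ obeys the triangle inequality and is multiplicative over polynomials in disjoint sets of errors.*

*Proof.* Write $Q=Q_0+Q_1\epsilon_j$, where $j$ is the largest index present. Given $X$ and the earlier errors, $Q$ has mean $Q_0$ and second moment at most $Q_0^2+MQ_1^2$. Induction proves the two displayed claims. The last assertions follow from the definition of $\|\cdot\|_*$. □

For lower bounds we use the two-point inequality (Tsybakov, 2009, Chapter 2). Suppose that the values of $f(t,x)$ in two models differ by $\Delta$, and that the laws of the full data have total variation distance $\mathrm{TV}$. Then the minimax risk is at least
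$$\Delta^2(1-\mathrm{TV})/8\ \ge\ \Delta^2\exp(-n\chi^2)/16,\tag{A2}$$
where the subjects are identically distributed and $\chi^2$ is the chi-squared divergence for one subject.

All our constructions have the form
$$X(s)=U+V(s-t)+R(s).\tag{A3}$$
Here $V$ is a random sign, and $U$ has a fixed smooth, compactly supported density $p$ that is a positive constant on $[x-4,x+4]$. In every model $R(t)$ will be independent of $U$, with $|R(t)|\le3$. Hence $g(t,\cdot)$ satisfies C.3 and lies in $H(\beta,M_0)$.

We fix a smooth function $\psi$ with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and zero outside $[-1,1]$. Smoothness is checked with the following fact: for $h\le1$,
$$|F^{(j)}|\le Ch^{\nu-j}\ \ (0\le j\le\lceil\nu\rceil)\quad\Longrightarrow\quad F\in H(\nu,2C).\tag{A4}$$
It follows by treating increments shorter and longer than $h$ separately. We also use that, if $Nh\ge1$, at most $3Nh$ of the points $j/N$ lie within $h$ of $t$.

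## Appendix 2

### *Proofs*

*Proof of Theorem 1(a).* For large $N$, the definitions (4) give
$$cL\le m\le CL,\qquad La^2/b_*^2=b_*^\beta,\qquad h_{-m}^\alpha\le2^\alpha b_*/L,\qquad Nh_m^3\ge1/8.\tag{A5}$$
The third relation uses $h_{-m}=h_0^2/h_m$ and $h_m>b_*/2$. The fourth uses $(2\alpha+1)(\alpha+1)\ge6\alpha$. In particular, all the smoothers are well defined.

We condition on $X$ throughout, write $\|\cdot\|_q$ for the conditional $L^q$ norm, and put $\mu=a/b$ and $\Lambda=\Lambda(\xi)$. Decompose
$$\hat\xi_k=\xi+u_k+e_k,\qquad\hat\eta_k=X'(t)+u_k'+e_k',$$
where $u_k,u_k'$ are the biases and $e_k,e_k'$ are centred. Lemma 1, C.4 and $(Nh_0)^{-1}=a^2$ give, for $|k|\le m$,
$$|u_k|\le C\mu2^{-\alpha k},\quad\|e_k\|_6\le C\mu2^{k/2},\quad|u_k'|\le Ch_0^\beta2^{-\beta k},\quad\|e_k'\|_6\le Ch_0^\beta2^{3k/2}.\tag{A6}$$
By (A5) and $b\ge b_*$, both $\mu2^{\alpha m}$ and $h_0^\beta2^{3m/2}$ are bounded, and hence so are all the quantities in (A6). For bounded $u$, any $e$ and $r\le2$, (A1) gives
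$$|\Phi^{(r)}(\xi+u+e)|\le C\min\{\Lambda(1+|e|)^2,\ \Lambda^{1/2}(1+|e|)\}.\tag{A7}$$

Let $D=d+e$, with $d$ constant and $e$ centred. For $r\in\{0,1\}$ and $1\le k\le m$,
$$E\{D\Phi^{(r)}(\hat\xi_{-k})\}-d\Phi^{(r)}(\xi)=d\,E\{\Phi^{(r)}(\hat\xi_{-k})-\Phi^{(r)}(\xi)\}+E\big[e\{\Phi^{(r)}(\hat\xi_{-k})-\Phi^{(r)}(\xi+u_{-k})\}\big].$$
The mean value theorem, (A6), (A7) and Hölder's inequality yield
$$\big|E\{D\Phi^{(r)}(\hat\xi_{-k})\}-d\Phi^{(r)}(\xi)\big|\le C\Lambda\mu\big(2^{\alpha k}|d|+2^{-k/2}\|e\|_6\big).\tag{A8}$$

For $D=\hat\xi_k-\hat\xi_{k-1}$, the right side of (A8) is at most $C\Lambda\mu^2$. A second order expansion gives $E\Phi(\hat\xi_0)=\Phi(\xi)+u_0\Phi'(\xi)+O(\Lambda\mu^2)$. The linear terms telescope, so
$$E(T)=\Phi(\xi)+u_m\Phi'(\xi)+O(\Lambda m\mu^2)=\Phi(\xi)+O(\Lambda b_*^\beta),\tag{A9}$$
by (A5) and $|u_m|\le Ch_m^\alpha/b$.

For $D=\hat\eta_k-\hat\eta_{k-1}$, the right side of (A8) is at most $C\Lambda\mu h_0^\beta2^k$. Since
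$$\mu h_0^\beta2^m=\mu2^{\alpha m}h_m^\beta\le Cb_*^\beta,\tag{A10}$$
the sum in the definition of $S$ has mean $(u_m'-u_0')\Phi(\xi)+O(\Lambda b_*^\beta)$. For the remaining term of $S$,
$$E(\hat\eta_0T)=\{X'(t)+u_0'\}E(T)+E[e_0'\{T-\Phi(\xi)\}].$$
The first bound in (A7) and Hölder's inequality give $\|T-\Phi(\xi)\|_2\le C\Lambda\mu2^{m/2}$. The last expectation is therefore $O(\Lambda b_*^\beta)$, by (A6) and (A10). Together with (A9) and $|u_m'|\le Cb_*^\beta$, this shows that
$$E(S)=X'(t)\Phi(\xi)+O(\Lambda b_*^\beta).$$

The second bound in (A7) gives $\|T\|_3\le C\Lambda^{1/2}(1+\mu2^{m/2})\le C\Lambda^{1/2}$, and then
$$\|S\|_2\le\|\hat\eta_0\|_6\|T\|_3+C\Lambda^{1/2}\sum_{k=1}^mh_0^\beta2^{3k/2}\le C\Lambda^{1/2}.$$
Lemma 2 applies with $\rho=Cb_*^\beta$ and $v=C$. The risk is at most $C\{b^{2\beta}+(nb)^{-1}\}\le Cr_{n,N}$. □

*Proof of Theorem 1(b).* The first term follows from Step 1 of the proof of Theorem 2(c), because independent normal errors satisfy C.4. For the second term we use (4), take $b=b_*$, and construct two models $P_0$ and $P_1$.

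*Step 1: The models.* Put
$$\psi_k(s)=\psi\{(s-t)/h_k\},\qquad\tau_k=(Nh_k)^{-1/2},\qquad q_k=2^{-(\alpha+1/2)k}.$$
Then $h_k^\alpha=q_k\tau_k$, $\tau_{-k}=q_kh_{-k}^\alpha$ and $h_k^\alpha h_{-k}^\alpha=a^2$. In (A3) and (1), take
$$R=\sum_{k=1}^m(h_k^\alpha A_k\psi_k+h_{-k}^\alpha B_k\psi_{-k}),\qquad\epsilon_j=\sum_{k=1}^m\{\tau_kA_k^*\psi_k(t_j)+\tau_{-k}B_k^*\psi_{-k}(t_j)\}.$$
The observations depend only on $U$, $V$ and the pairs
$$(A_k^*+q_kA_k,\ B_k+q_kB_k^*)\qquad(k=1,\dots,m).\tag{A11}$$

In both models, let $V$ be a symmetric sign independent of $U$. With $\phi(u)=u^2\psi(u)$, draw a further sign $\zeta$ with
$$\mathrm{pr}(\zeta=1\mid U,V)=[1+V\phi\{(U-x)/b\}]/2 .$$
Given $(U,V,\zeta)$, the quadruples $(A_k,B_k,A_k^*,B_k^*)$ are independent, with the following laws. We drop the index $k$.

Let $\pi$ be the law under which all four variables are independent, $A$ and $B^*$ are symmetric signs, and $B$ and $A^*$ are uniform on $[-2,2]$. Put $\chi(y)=\max(1-|y|,0)$ and
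$$\chi_+(y)=\frac{\chi(y-q)+\chi(y+q)}2,\qquad\chi_-(y)=\frac{\chi(y-q)-\chi(y+q)}{2q}.$$
These functions are bounded by one in absolute value and supported in $[-2,2]$. The first is even with integral one. The second is odd, with $\int y\chi_-(y)\,dy=1$. The conditional densities of the quadruple with respect to $\pi$ are
$$1+\zeta B^*\chi_-(A^*)\chi_+(B)\ \text{ under }P_0,\qquad1+\zeta A\chi_+(A^*)\chi_-(B)\ \text{ under }P_1.\tag{A12}$$

*Step 2: The data have the same law.* With $\bar\chi(y)=\{\chi(y-2q)-\chi(y+2q)\}/(4q)$, we have
$$\frac{\chi_+(y-q)-\chi_+(y+q)}2=q\bar\chi(y),\qquad\frac{\chi_-(y-q)+\chi_-(y+q)}2=\bar\chi(y).$$
Average over the signs $A$ and $B^*$. In either model, the conditional density of the pair (A11) at $(y_1,y_2)$ equals its density under $\pi$ plus $\zeta q\bar\chi(y_1)\bar\chi(y_2)/16$. Thus $\mathrm{TV}=0$.

*Step 3: Conditions C.2 and C.4.* The derivative of $\psi_k$ vanishes outside $h_k/2<|s-t|<h_k$, and these sets are disjoint. A derivative of $R$ of positive order therefore involves at most one summand at any point, and its increment between two points involves at most two. Also, $|R|\le Ch_{-m}^\alpha\le b/2$ for large $N$, by (A5). So (A4) gives C.2.

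Condition on $U,V,\zeta$ and all the $A_k,B_k$, which together determine $X$. The pairs $(A_k^*,B_k^*)$ are then independent and bounded. They are also centred. Under $P_1$, this holds because $\chi_+$ is even and $B^*$ remains symmetric. Under $P_0$, the perturbation in (A12) vanishes on averaging over either $A^*$ or $B^*$.

Let $v_k$ be the vector with entries $\tau_k\psi_k(t_j)$. Since $Nh_m\ge1$,
$$0\le v_k^{\rm T}v_{k'}\le3N\tau_k\tau_{k'}\min(h_k,h_{k'})=3\cdot2^{-|k-k'|/2}.$$
The Gram matrix has bounded row sums, so $\sum_{|k|\le m}(w^{\rm T}v_k)^2\le C|w|^2$. By Hoeffding's lemma, $\sum w_j\epsilon_j$ is conditionally sub-Gaussian with variance factor at most $C|w|^2$. This proves C.4.

*Step 4: The functions $f$.* Here $X'(t)=V$ and $X(t)=U+R(t)$. Let $E^\pm$ denote expectation given $\zeta=\pm1$. The joint density of $(U,V,\zeta)$ at $(u,v,z)$ is $p(u)[1+zv\phi\{(u-x)/b\}]/4$. Hence $U$ is independent of $R(t)$, and
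$$f(t,u)g(t,u)=\tfrac12(E^+-E^-)\Big[p\{u-R(t)\}\,\phi\Big\{\frac{u-x-R(t)}b\Big\}\Big].$$
For $|u-x|\le2$ we have $p\{u-R(t)\}=g(t,u)$, and for other $u$ the factor $\phi$ vanishes. Thus
$$f(t,u)=\tfrac12(E^+-E^-)\,\phi\Big\{\frac{u-x-R(t)}b\Big\}.\tag{A13}$$

Under $P_0$, the law of $(A_k,B_k)$ does not depend on $\zeta$, so $f(t,\cdot)=0$. Under $P_1$, the pair $(A,B)$ has density $1+\zeta A\chi_-(B)/4$ with respect to its law under $\pi$. Both marginals are unchanged, and $E^\pm(AB)=\pm1/16$. Since $|R(t)|\le b/2$,
$$f(t,x)=\frac{(E^+-E^-)R(t)^2}{2b^2}=\frac{ma^2}{8b^2}\ge cb^\beta.$$

To check smoothness under $P_1$, differentiate (A13) $j$ times and change the laws of the $m$ pairs one at a time. The $k$th change contributes a constant multiple of
$$E_\pi\{A\chi_-(B)F(h_k^\alpha A+h_{-k}^\alpha B)\},\qquad\text{where }\sup|F''|\le Cb^{-j-2}.$$
Under $\pi$, the variables $A$ and $\chi_-(B)$ are independent and centred. We may therefore replace $F(y+z)$ by $F(y+z)-F(y)-F(z)+F(0)$, which is at most $|yz|\sup|F''|$ in absolute value. Summing over $k$ gives
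$$|\partial_u^jf(t,u)|\le Cma^2b^{-j-2}\le Cb^{\beta-j}\qquad(0\le j\le\ell).$$
So C.3 holds by (A4), and (A2) gives $\mathcal R_{\rm w}\ge cb_*^{2\beta}$. □

*Proof of Theorem 2(a) and (b).* We use (6), so that $(Nh_0)^{-1}=a^2/L$. Put $\mu=a/b$ and $\Lambda=\Lambda(\xi)$. Assume that $\mu\le c_0L$, where the constant $c_0\le1$ is fixed in Step 5. For large $N$ we have $J\le L$ and $h_J\ge N^{-1/2}/2$. The subsets in Step 2 of Section 3·3 have spacing $2lM/N$, and the even indices have spacing $2M/N$. All the smoothers are therefore well defined.

*Step 1: The pilot.* Put $W=1+|\tilde X-X(t)|/a$. We claim that
$$E(e^{uW}\mid X)\le2e^{Cu}\qquad(0\le u\le L).\tag{A14}$$
Let $Y_j^c$ be the clipped observation, and let $E_{j-1}$ denote expectation given $X$ and the errors before index $j$. Then $|E_{j-1}Y_j^c-X(t_j)|\le aE_{j-1}Y_j^2\le Ca$. By Lemma 1,
$$W\le C+\Big|\sum_j\Delta_j\Big|,\qquad\Delta_j=w_j(Y_j^c-E_{j-1}Y_j^c)/a .$$
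Moreover, $|\Delta_j|\le C/L$, $E_{j-1}\Delta_j^2\le Cw_j^2/a^2$ and $\sum w_j^2/a^2\le C/L$. For $|u|\le L$, it follows that $E_{j-1}e^{u\Delta_j}\le1+Cu^2w_j^2/a^2$. Iterating gives
$$E\{\exp(u\textstyle\sum_j\Delta_j)\mid X\}\le e^{Cu^2/L}\le e^{C|u|},$$
which proves (A14).

Let $\mathcal G$ be generated by $X$ and the errors at times up to $t-h_0$. Given $\mathcal G$, the statistics (7) and (8) have the form required in Lemma 3. Write
$$\Omega=W^2\exp\{C_1(\mu L)^{1/2}W\},$$
where $C_1$ is a sufficiently large constant that does not depend on $c_0$. Since $\mu\le(\mu L)^{1/2}$, factors $e^{C\mu W}$ can be absorbed in $\Omega$. This applies in particular to the bound $\Lambda(\tilde\xi)\le\Lambda e^{2\mu W}$, which follows from (A1).

*Step 2: The mean of $T^{[r]}$.* Fix $0\le r\le J$. For $1\le l\le r$, define
$$d_k^{l,p}=E(D_k^{l,p}\mid\mathcal G)\quad(k\le r),\qquad d_{r+1}^{l,p}=X(t)-E(\hat\theta_r^{l,p}\mid\mathcal G),$$
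and $d_k^{l,p}=0$ for $k>r+1$. For $l>r$, put $d_1^{l,p}=X(t)-\tilde X$ and $d_k^{l,p}=0$ for $k>1$. In all cases, by Lemma 1,
$$\sum_{k\ge1}d_k^{l,p}=X(t)-\tilde X,\qquad|d_k^{l,p}|\le CaW2^{-\alpha k}.$$
As $\Phi$ is entire,
$$\Phi(\xi)=\Phi(\tilde\xi)+\sum_{l\ge1}\frac{\Phi^{(l)}(\tilde\xi)}{l!\,b^l}\sum_{k_1,\dots,k_l\ge1}\prod_{p=1}^ld_{k_p}^{l,p}.$$

By Lemma 3, $E(T^{[r]}\mid\mathcal G)$ is obtained from this series by deleting the terms with $k_1+\dots+k_l>r$. At most $s^{l-1}/(l-1)!$ tuples have sum $s$. With $y=C\mu W$, (A1) and the inequality $\sum_{j\ge0}z^j/(j!)^2\le e^{2\sqrt z}$ give
$$|E(T^{[r]}\mid\mathcal G)-\Phi(\xi)|\le C\Lambda(\tilde\xi)\sum_{s>r}2^{-\alpha s}\sum_{l\ge1}\frac{y^ls^{l-1}}{l!(l-1)!}\le C\Lambda(\tilde\xi)\,y\sum_{s>r}2^{-\alpha s}e^{2\sqrt{ys}}.$$
Now $2\sqrt{ys}\le2\sqrt{yr}+2y+(s-r)/2$ and $e^{1/2}<2^\alpha$. Summing the geometric series and using $r\le L$, we obtain
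$$|E(T^{[r]}\mid\mathcal G)-\Phi(\xi)|\le C\Lambda\Omega\,\mu2^{-\alpha r}.\tag{A15}$$

*Step 3: The size of $T^{[r]}$.* By Lemma 1 and $l\le L$,
$$\|D_k^{l,p}\|_*\le CaW2^{-\alpha k}+Ca(l/L)^{1/2}2^{k/2}\le CaW2^{k/2}.$$
By the first of these bounds, the term $l=1$ in (7) has norm at most $C\Lambda(\tilde\xi)(\mu W+\mu L^{-1/2}2^{r/2})$. By the second bound and multiplicativity, the terms with $l\ge2$ have total norm at most
$$C\Lambda(\tilde\xi)\sum_{s\le r}2^{s/2}\sum_{l\ge2}\frac{y^ls^{l-1}}{l!(l-1)!}\le C\Lambda(\tilde\xi)\,2^{r/2}y^2Le^{2\sqrt{yL}}.$$
Consequently,
$$\|T^{[r]}\|_*\le C\Lambda\Omega\,(1+\mu L^{3/2})(1+\mu L^{-1/2}2^{r/2}).\tag{A16}$$

*Step 4: The statistics $T$ and $S$.* Put $d_k'=E(D_k'\mid\mathcal G)$ and $\omega=(Nh_J^3)^{-1/2}$. Lemma 1 gives
$$|d_0'|\le C,\qquad|d_k'|\le Ch_k^\beta\quad(k\ge1),\qquad\Big|\sum_{k=0}^Jd_k'-X'(t)\Big|\le Ch_J^\beta,$$
$$\|D_k'\|_*\le C\{2^{-\beta k}+2^{-3(J-k)/2}\omega\}.$$
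The factor $D_k'$ involves only even indices, while $T^{[J-k]}$, given $\mathcal G$, involves only odd ones. Their conditional means multiply, and so do their norms.

We have $\mu2^{-\alpha J}=h_J^\alpha/b\le h^\beta$ and $h_k^\beta2^{-\alpha(J-k)}=h_J^\beta2^{-(J-k)}$. Hence (A15) gives
$$|E(T\mid\mathcal G)-\Phi(\xi)|+|E(S\mid\mathcal G)-X'(t)\Phi(\xi)|\le C\Lambda\Omega(1+\mu)h^\beta.\tag{A17}$$

Next, $\mu L^{-1/2}2^{J/2}=(Nh_Jb^2)^{-1/2}\le\omega$. The last factor of (A16), at $r=J-k$, is thus bounded both by $1+\omega$ and by $1+\mu2^{(J-k)/2}$. Since
$$\sum_{k=0}^J\big\{2^{-\beta k}(1+\omega)+2^{-3(J-k)/2}\omega(1+\mu2^{(J-k)/2})\big\}\le C(1+\mu)(1+\omega),$$
we obtain
$$\|T\|_*+\|S\|_*\le C\Lambda\Omega(1+\mu L^{3/2})^2(1+\omega).\tag{A18}$$
Here $\omega^2\le1+8/(Nh^3)$, because $h_J>h/2$ if $J\ge1$, while $Nh_0^3\ge1$.

*Step 5: The risk.* Take $c_0=\min\{1,(4C_1)^{-2}\}$. Using $W^4\le Ce^W$ and (A14) with $u=1+2C_1(\mu L)^{1/2}\le L$, we find
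$$E(\Omega^2\mid X)\le C\exp\{C_2(\mu L)^{1/2}\}.$$
Lemmas 2 and 3, with (A17) and (A18), now give
$$E\{\hat f(t,x)-f(t,x)\}^2\le Cb^{2\beta}+C\Gamma\Big(h^{2\beta}+\frac1{nb}+\frac1{nNbh^3}\Big),\tag{A19}$$
where $\Gamma=(1+\mu L^{3/2})^4\exp\{C_2(\mu L)^{1/2}\}$.

The bandwidths in (a) satisfy $N^{-1/2}\le h=b\le1$ and $\mu\le L^{-3/2}$. Then $\Gamma\le C$, and (A19) is at most $Cb^{2\beta}$. This proves (a).

For (b), put $\kappa=\min\{\varepsilon/5,1/(8\alpha+4)\}$. Choose $\delta\in(0,c_0]$ with $C_2\delta^{1/2}\le\kappa\min(1,\beta)/2$, and take
$$b=a/(\delta L),\qquad h=bN^{-\kappa}.$$
For large $N$ we have $b\le1$, $N^{-1/2}\le h\le N^{-1/3}$ and $\Gamma\le N^{\kappa\min(1,\beta)}$. Thus $\Gamma h^{2\beta}\le b^{2\beta}$, and the last two terms of (A19) contribute at most $CN^{4\kappa}/(nNb^4)$.

Because $1+\gamma=\alpha(2\beta+4)/(2\alpha+1)$, we have $nNb^{2\beta+4}\ge N^\varepsilon L^{-(2\beta+4)}$. This contribution is therefore also $O(b^{2\beta})$. Finally, $b=\delta^{-1}(N^\alpha L^{\alpha+1})^{-1/(2\alpha+1)}$, which proves (b). □

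*Proof of Theorem 2(c).* The errors are independent standard normal variables, independent of the curves. Under $P_0$, the components $U,V,R$ of (A3) are independent and $V$ is symmetric.

If $R'(t)=0$, then $f(t,\cdot)=0$ under $P_0$. In that case, for $|f_1|\le1$, the model
$$dP_1/dP_0=1+Vf_1\{X(t)\}\tag{A20}$$
leaves the law of $(U,R)$ unchanged and has $f(t,\cdot)=f_1$. In each step below, the required smoothness of $X$ and $f$ follows from (A4).

*Step 1: The first term.* Take $R=0$, $b=n^{-1/(2\beta+1)}$ and $f_1(u)=b^\beta\psi\{(u-x)/b\}$ in (A20). Even if $U$ and $V$ are observed, $\chi^2\le E_0f_1^2(U)\le C/n$. By (A2), the risk is at least $cb^{2\beta}$.

*Step 2: The third term.* Put
$$h=(\lambda/N)^{1/(2\alpha+1)},\qquad\tau=(Nh)^{-1/2},\qquad b=\frac{\tau}{6\lambda^{1/2}}=\frac16(N^\alpha\lambda^{\alpha+1})^{-1/(2\alpha+1)}.$$
Then $1/N\le h\le1$ and $h^\alpha=\tau\lambda^{1/2}$. Let $\Theta^*$ be normal with mean zero and variance $\tau^2$, and put $\Theta=\Theta^*1\{|\Theta^*|\le3h^\alpha\}$. Thus $\mathrm{pr}(\Theta\ne\Theta^*)\le2e^{-9\lambda/2}$. In (A20), take
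$$R(s)=\Theta\,\psi\{(s-t)/h\},\qquad f_1(u)=b^\beta\cos\{(u-x)/b\}.$$

Under $P_0$, let $Y^*$ be the data of one subject with $\Theta^*$ in place of $\Theta$. Given $(U,V,Y^*)$, the variable $\Theta^*$ is normal with variance
$$\Big[\tau^{-2}+\sum_j\psi^2\{(t_j-t)/h\}\Big]^{-1}\ge\tau^2/4 .$$
The normal characteristic function gives
$$|E_0\{f_1(U+\Theta^*)\mid U,V,Y^*\}|\le e^{-\tau^2/(8b^2)}=e^{-9\lambda/2}.$$
For every Borel set $F$, it follows that
$$|P_1(Y\in F)-P_0(Y\in F)|=|E_0\{Vf_1(U+\Theta)1(Y\in F)\}|\le e^{-9\lambda/2}+2\,\mathrm{pr}(\Theta\ne\Theta^*)\le\frac1{2n}.$$
Hence $\mathrm{TV}\le1/2$ for $n$ subjects, and (A2) gives the third term.

*Step 3: The second term.* Let $b=(nN)^{-1/(2\beta+4)}$. If $b<1/N$, the second term is smaller than the third, because $\lambda\le N$. Otherwise, let $\zeta$ be a sign that is symmetric under $P_0$, and take
$$R(s)=\zeta b^\beta(s-t)\psi\{(s-t)/b\},\qquad dP_1/dP_0=1+\zeta\psi\{(U-x)/b\}.$$
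Then $X(t)=U$ and $X'(t)=V+\zeta b^\beta$. So $f(t,u)$ is zero under $P_0$ and equals $b^\beta\psi\{(u-x)/b\}$ under $P_1$.

Reveal $U$ and $V$, which can only increase the divergence. The remaining data form the vector $y=\zeta r+\epsilon$, where $r$ is deterministic and $|r|^2\le3Nb^{2\alpha+1}$. The likelihood ratio is $1+\psi\{(U-x)/b\}\tanh(r^{\rm T}y)$. Under $P_0$, the vector $y$ is independent of $U$, and
$$E_0\tanh^2(r^{\rm T}y)\le\min(1,|r|^2+|r|^4)\le2|r|^2.$$
Therefore $\chi^2\le CNb^{2\beta+4}=C/n$, and (A2) gives the second term. The largest of the three terms is at least a third of their sum. □

*Proof of Corollary 1.* Put $\beta=2$ in Theorems 1 and 2, so that $\alpha=3$ and $\gamma=17/7$. We have $(nN)^{-1/2}\le n^{-4/5}$ exactly when $n\le N^{5/3}$, and $N^{-12/7}L^8\le(nN)^{-1/2}$ exactly when $n\le N^{17/7}L^{-16}$. For large $N$, the condition $\lambda\le N$ holds in all the stated ranges, and $\lambda\asymp L$ when $N\le n\le N^A$ or $N\le n\le N^{17/7+\varepsilon}$. Comparing terms gives the result. □
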